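\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddim}{\mathrm{ddim}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Rounding Almost-Lipschitz Hypotheses in Metric Spaces\\ via Reversible Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a bounded function satisfies every Lipschitz constraint up to an additive error $\eps$. How far must its values be moved to satisfy the constraints exactly? For real values, $\eps/2$ always suffices. For vector values on a Euclidean domain, a net argument from metric regression gives $O(\sqrt\eps)$. We show that the correct order is $\eps^{2/3}$. The upper bound is independent of both dimensions, and the lower bound holds already for maps from the line to the plane. The same exponent is correct on subsets of any closed Riemannian manifold. On doubling spaces, even in $\ell_1^3$ with two outputs, the distance need not tend to zero with $\eps$. There, with $m$ outputs, the Lipschitz constant must be allowed to grow by a factor of order $\sqrt{\min\{m,\ddim\}}$, and this factor suffices. The upper bounds come from an identity expressing the distance to the Lipschitz class through reversible Markov chains, which also gives the exact worst-case constants for Hilbert-valued maps on Euclidean domains.
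\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to fit noisy observations on a metric space $(\X,\rho)$ is to minimize the empirical risk under a bound on the Lipschitz constant. Often this bound is met only up to an additive error, because the solver has a tolerance, the distances were estimated, or the points were snapped to a net. Call a map $f$ from $\X$ to a Hilbert space $\HH$ \emph{$(L,\eps)$-Lipschitz} if
\begin{equation}\label{eq:almost}
|f(x)-f(y)|\le L\rho(x,y)+\eps\qquad\text{for all }x,y\in\X .
\end{equation}
We wish to \emph{round} such a map to one that is exactly Lipschitz. The cost of rounding is
\[
\Delta_K(f)=\inf\{\|f-g\|_\infty:\ g:\X\to\HH\text{ is $K$-Lipschitz}\},
\]
and the main case is $K=L$. In particular, a bound on $\Delta_L$ limits how much the optimal risk $\E|f(X)-Y|$ can drop when the constraints are relaxed by $\eps$.

This rounding step occurs in the regression algorithm of Gottlieb, Kontorovich and Krauthgamer \cite[Section 3.2]{GKK}. Their solver returns values in $[0,1]$ satisfying \eqref{eq:almost} with $\eps=\eta^2$. They prove $\Delta_L\le4\eta$ by restricting to a net, rescaling and extending. For one output the square root is avoidable, as we recall in Section~\ref{sec:tech}. Their argument has the merit of applying to vector outputs as well, provided that the domain is Euclidean, so that Kirszbraun's theorem \cite{Kir} supplies the extension. We ask whether the square root is the true cost of having several outputs, and whether rounding is possible at all on the manifolds and doubling spaces for which the algorithm was designed.

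\paragraph*{Our contribution}
We answer both questions. Let $f$ take values in the unit ball of $\R^m$, with $m\ge2$, and let $\eps\le1$.

On Euclidean domains the exponent is $2/3$. Theorem~\ref{thm:euclid} gives $\Delta_L(f)\le2\eps^{2/3}$ in all dimensions, with a lower bound of the same order for maps from $\R$ to $\R^2$. Precision $\eta$ therefore calls for a tolerance of order $\eta^{3/2}$. When $m$ is unrestricted, Theorem~\ref{thm:exact} evaluates the worst case exactly. For $L=1$ on the unit ball of $\ell_2$ it is asymptotic to $\sqrt3(\pi/32)^{1/3}\eps^{2/3}$. If the Lipschitz constant may grow by a factor $1+t\le2$, the worst case has a closed form of order $\eps/\sqrt t$, whereas the net argument gives $\eps/t$.

Theorem~\ref{thm:manifold} extends the exponent $2/3$ to arbitrary subsets of any closed Riemannian manifold. This includes negatively curved manifolds, on which Kirszbraun's theorem fails.

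Low doubling dimension alone is not enough. By Theorem~\ref{thm:doubling}, on subsets of $\ell_1^3$ with $m=2$ the cost can exceed $1/15$ however small $\eps$ is. The same theorem shows that increasing the Lipschitz constant by a factor $C\sqrt{\min\{m,1+\ddim(\X)\}}$ brings the cost down to $2\eps$, and that with a small enough constant in place of $C$ the cost can stay above $1/4$.

The lower bounds in Theorems~\ref{thm:euclid} and~\ref{thm:doubling} hold for the mean error, and so they apply to the optimal risk as well.

\paragraph*{Paper outline}
Section~\ref{sec:tech} fixes notation, and Section~\ref{sec:dual} proves the identity for $\Delta_K$ behind all the upper bounds. Euclidean spaces, manifolds and doubling spaces are treated in Sections~\ref{sec:euclid}, \ref{sec:manifold} and~\ref{sec:doubling}. One martingale estimate is left to the appendix.

\paragraph*{Related work}
The scalar bound follows from McShane's formula \cite{McS}; see also Lochmann \cite{Loch} on the stability of real-valued Lipschitz classes under rough isometries. Vestfrid \cite{Ves} studied the approximation of $\eps$-nonexpansive maps by nonexpansive ones, with applications to spaces of continuous functions. For bounded maps between Euclidean spaces we know of no earlier bound better than $O(\sqrt\eps)$. A square root is sharp in two neighboring problems: approximating near-isometries of bounded Euclidean sets by isometries \cite{ATV}, and the continuity of Kirszbraun extensions in the data \cite{Cio}. Zaichyk, Biess, Kontorovich and Makarychev \cite{ZBKM} carried the framework of \cite{GKK} over to maps between Hilbert spaces. Their constraint violations are multiplicative, and these can be removed by rescaling.

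Our identity is an approximation counterpart of Ball's dual criterion for Lipschitz extension \cite{Ball}, and its proof follows his method. The quadratic form in that proof also appears in the algorithm of \cite{ZBKM}. For manifolds we combine Ohta's time-halving argument \cite{Ohta}, developed for nonnegative curvature, with forward and backward martingales \cite{LZ,NPSS}. For doubling spaces the upper bound uses a theorem of Ding, Lee and Peres \cite{DLP}. The lower bound adapts the idea, familiar from extension lower bounds \cite{JL}, of averaging derivatives along a nearly Euclidean subspace of $\ell_1$.

\section{Technical background}\label{sec:tech}

Hilbert spaces are real, and their norms are written $|\cdot|$. The letters $c,C$ denote positive universal constants whose values may vary. Replacing $\rho$ by $L\rho$ lets us take $L=1$.

\paragraph*{Two elementary roundings}
If $f$ is real-valued and $(1,\eps)$-Lipschitz, then $\inf_y\{f(y)+\rho(x,y)\}$ is $1$-Lipschitz in $x$ and lies in $[f(x)-\eps,f(x)]$. Adding $\eps/2$ shows that $\Delta_1(f)\le\eps/2$. For any $f$ with $\|f\|_\infty\le1$ and any $K\ge1$, dividing a $K$-Lipschitz approximant by $K$ gives
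\begin{equation}\label{eq:shrink}
\Delta_1(f)\le\Delta_K(f)+K-1 .
\end{equation}

\paragraph*{Walks}
A \emph{walk} on $\X$ is specified by a finite set $S\subseteq\X$, a positive probability vector $\mu$ on $S$, and symmetric weights $w_{xy}\ge0$ with $w_{xx}=0$. It is the continuous-time Markov chain $(Z_t)$ with jump rates $q_{xy}=w_{xy}/\mu_x$ and $Z_0\sim\mu$, which is stationary and reversible. Put
\[
v(x)=\sum_yq_{xy}\rho(x,y)^2,\qquad
\sigma^2=\sum_x\mu_xv(x)=\sum_{x,y}w_{xy}\rho(x,y)^2,\qquad
D(t)=\E\rho(Z_t,Z_0)^2 ,
\]
where double sums run over ordered pairs. Then $D(t)/t\to\sigma^2$ as $t\to0$. The operator $(Ag)(x)=\sum_yq_{xy}(g(x)-g(y))$ is self-adjoint and positive semidefinite on $L_2(\mu;\HH)$, and
\begin{equation}\label{eq:spectral}
2\langle g,Ag\rangle=\sum_{x,y}w_{xy}|g(x)-g(y)|^2,\qquad
\E|g(Z_t)-g(Z_0)|^2=2\langle g,(I-e^{-tA})g\rangle .
\end{equation}
Throughout, $\tau$ is an exponential random variable of mean $1$, independent of the walk. Thus $\E\sqrt\tau=\sqrt\pi/2$ and $\E\tau^2=2$.

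\paragraph*{Markov type}
The Markov type constant $M_2(Y)$ of a metric space $(Y,d_Y)$ is the least $M$ such that
\[
\E d_Y(\phi(W_k),\phi(W_0))^2\le M^2k\,\E d_Y(\phi(W_1),\phi(W_0))^2
\]
for every finite stationary reversible chain $(W_k)$ in discrete time, every map $\phi$ from its states to $Y$, and every $k$. Hilbert spaces have $M_2=1$ \cite{Ball}, and $M_2(\ell_p)\le4\sqrt{p-1}$ for $2\le p<\infty$ \cite{NPSS}. For large $\nu$, a walk is the chain with transition matrix $I-A/\nu$, run with a Poisson clock of rate $\nu$. Hence every $\phi:S\to Y$ satisfies
\begin{equation}\label{eq:type}
\E d_Y(\phi(Z_t),\phi(Z_0))^2\le M_2(Y)^2\,t\sum_{x,y}w_{xy}d_Y(\phi(x),\phi(y))^2 .
\end{equation}

\paragraph*{Doubling dimension}
We write $\ddim(\X)$ for the least $d$ such that $2^d$ balls of radius $r/2$ always suffice to cover a ball of radius $r$. Subsets of a $k$-dimensional normed space have doubling dimension $O(k)$.

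\section{Distance to the Lipschitz class}\label{sec:dual}

The cost of rounding is determined by how far $f$ can move along a walk in a random time.

\begin{theorem}\label{thm:dual}
For every metric space $\X$, every $f:\X\to\HH$ and every $K>0$,
\[
2\Delta_K(f)^2=\sup\big\{\E|f(Z_\tau)-f(Z_0)|^2-K^2\sigma^2\big\},
\]
where the supremum is over all walks on $\X$.
\end{theorem}

\begin{proof}
We first observe that $\Delta_K(f)=\sup_S\Delta_K(f|_S)$, with $S$ ranging over finite subsets. Indeed, let $\eta$ exceed this supremum. The product of the closed balls of radius $\eta$ about the points $f(x)$, each with the weak topology, is compact. The constraints $|g(x)-g(y)|\le K\rho(x,y)$ define closed subsets with the finite intersection property, so they have a common solution.

Now fix a finite $S$. After projecting onto the span of $f(S)$, the number $\Delta_K(f|_S)^2$ is the value of a finite-dimensional convex program in $(u,g)$:
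\begin{equation}\label{eq:program}
\boxed{\begin{array}{lll}
\text{Minimize}&u&\\
\text{subject to}&|g(x)-f(x)|^2\le u&\forall x\in S\\
&|g(x)-g(y)|^2\le K^2\rho(x,y)^2&\forall x\ne y\in S
\end{array}}
\end{equation}
For nonnegative weights $\mu,w$ of any total mass, define
\[
\Phi(\mu,w)=\inf_g\Big\{\sum_x\mu_x|g(x)-f(x)|^2+\tfrac12\sum_{x,y}w_{xy}|g(x)-g(y)|^2\Big\}.
\]
This function is nondecreasing in each weight and homogeneous of degree one. A constant $g$ and a large $u$ are strictly feasible in \eqref{eq:program}, so Lagrangian duality gives
\[
\Delta_K(f|_S)^2=\sup_{\mu,w}\Big\{\Phi(\mu,w)-\tfrac12K^2\sum_{x,y}w_{xy}\rho(x,y)^2\Big\},
\]
over probability vectors $\mu$ and symmetric $w\ge0$. We may require $\mu$ to be positive: multiplying $(\mu,w)$ by $1-\delta$ and adding $\delta/|S|$ to each $\mu_x$ leaves the objective at least $1-\delta$ times its former value.

For positive $\mu$, the expression minimized in $\Phi$ is $\|g-f\|_{L_2(\mu)}^2+\langle g,Ag\rangle$, and its minimizer is $(I+A)^{-1}f$. Since $(I+A)^{-1}=\int_0^\infty e^{-t}e^{-tA}\,dt$, we obtain from \eqref{eq:spectral} that
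\begin{equation}\label{eq:phi}
2\Phi(\mu,w)=2\langle f,f-(I+A)^{-1}f\rangle=\E|f(Z_\tau)-f(Z_0)|^2 .
\end{equation}
Substituting this into the dual proves the theorem.
\end{proof}

\begin{corollary}\label{cor:type}
If $M_2(\X)\le M<K$ and $f:\X\to\HH$ is $(1,\eps)$-Lipschitz, then
\[
\Delta_K(f)\le\eps\sqrt{\frac12+\frac{\pi M^2}{8(K^2-M^2)}}\,.
\]
\end{corollary}

\begin{proof}
Conditioning on $\tau$ and using \eqref{eq:type} and Minkowski's inequality,
\[
\E|f(Z_\tau)-f(Z_0)|^2\le\E(M\sigma\sqrt\tau+\eps)^2=M^2\sigma^2+\sqrt\pi M\eps\sigma+\eps^2 .
\]
Subtract $K^2\sigma^2$ and maximize over $\sigma\ge0$.
\end{proof}

\begin{rem}
On a finite sample, \eqref{eq:program} computes the optimal rounding. When $K=1$ and $\|f\|_\infty\le1$, one may follow \cite{GKK} and keep only the constraints on the edges of a $(1+\eta)$-stretch spanner. Dividing the solution by $1+\eta$ then restores all the constraints at an additional cost of at most $\eta$. We make no new claims about running time.
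\end{rem}

\section{Euclidean spaces}\label{sec:euclid}

\begin{theorem}\label{thm:euclid}
\begin{enumerate}
\item[(i)] If $\X$ is a subset of a Hilbert space and $f:\X\to\HH$ is $(1,\eps)$-Lipschitz with $\|f\|_\infty\le1$, then
\[
\Delta_1(f)\le\tfrac34\pi^{1/3}\eps^{2/3}+\eps/\sqrt2 .
\]
\item[(ii)] Let $n\ge2$ and $\eps=2n^{-3}$. There are points $x_0,\dots,x_n\in\R$ and a $(1,\eps)$-Lipschitz map $f$ from them to the unit disk such that every $1$-Lipschitz $g$ satisfies
\[
\frac1{n+1}\sum_{i=0}^n|f(x_i)-g(x_i)|\ge\frac{\eps^{2/3}}{20}.
\]
\end{enumerate}
\end{theorem}

With no restriction on the target, the worst case can be computed exactly. Let $G$ be a standard Gaussian vector in $\R^d$ and put $\gamma_d=\E|G|/\sqrt d$, so that $\gamma_1^2=2/\pi$ and $\gamma_d\to1$.

\begin{theorem}\label{thm:exact}
Fix $\eps>0$, and let $f$ range over all $(1,\eps)$-Lipschitz maps from $\X$ to Hilbert spaces.
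\begin{enumerate}
\item[(i)] For every $d\ge1$ and $K>1$,
\[
\sup_{\X\subseteq\R^d}\ \sup_f\Delta_K(f)=\eps\sqrt{\frac12+\frac{\pi\gamma_d^2}{8(K^2-1)}}\,.
\]
\item[(ii)] Let $\omega(\eps)$ be the supremum of $\Delta_1(f)$ as $\X$ ranges over subsets of the unit ball of $\ell_2$. Then
\begin{equation}\label{eq:ball}
2\omega(\eps)^2=\sup_{\lambda>0}\Big\{\E\big(\eps+\sqrt{2-2e^{-\lambda\tau}}\big)^2-2\lambda\Big\},
\end{equation}
and $\omega(\eps)/\eps^{2/3}\to\sqrt3(\pi/32)^{1/3}\approx0.799$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

We prove the first theorem in Section~\ref{sec:exponent} and the second in Section~\ref{sec:constants}.

\subsection{The exponent}\label{sec:exponent}

A zigzag explains the exponent. Along a unit segment, teeth of width $r$ and height $a\ll r$ violate the constraints by about $a^2/r$. Flattening the teeth costs about $a$, while keeping them and shortening the segment costs about $a^2/r^2$. The two costs agree at $a=r^2$, where the violation is $r^3$.

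\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
For (i), apply Corollary~\ref{cor:type} with $M=1$ and $K=1+t$, followed by \eqref{eq:shrink}. Since $K^2-1\ge2t$,
\[
\Delta_1(f)\le\frac\eps{\sqrt2}+\frac{\eps\sqrt\pi}{4\sqrt t}+t .
\]
Take $t=(\pi\eps^2)^{1/3}/4$.

For (ii), let $x_i=i/n-1/2$ and $f(x_i)=(x_i,(-1)^in^{-2})$. Two points at distance $r\ge1/n$ have images at distance at most $\sqrt{r^2+4n^{-4}}\le r+2n^{-3}$, so $f$ is $(1,\eps)$-Lipschitz. Write $f(x_i)-f(x_{i-1})=\ell e_i$ with $|e_i|=1$. Then
\[
\ell=n^{-1}\sqrt{1+4n^{-2}}\ge n^{-1}+n^{-3},\qquad |e_i-e_{i+1}|=4n^{-2}/\ell\le4/n .
\]
Let $h_i=f(x_i)-g(x_i)$. Since $g$ is $1$-Lipschitz, $\langle e_i,h_i-h_{i-1}\rangle\ge n^{-3}$ for $1\le i\le n$. Multiply by $c_i=\min\{i,n+1-i\}$ and sum by parts, using $c_0=c_{n+1}=0$ and $\sum_ic_i\ge n(n+1)/4$:
\[
\frac{n+1}{4n^2}\le\sum_{i=0}^n\langle c_ie_i-c_{i+1}e_{i+1},h_i\rangle\le3\sum_{i=0}^n|h_i| .
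\]
The last step holds because $|c_i-c_{i+1}|\le1$ and $\min\{c_i,c_{i+1}\}\le n/2$. The mean error is therefore at least $1/(12n^2)\ge\eps^{2/3}/20$.
\end{proof}

\subsection{The exact constants}\label{sec:constants}

We need two sharp bounds on the displacement of a walk.

\begin{lemma}\label{lem:ball}
If $g:S\to\HH$ satisfies $\|g\|_\infty\le1$ and $\sum_{x,y}w_{xy}|g(x)-g(y)|^2\le2\lambda$, then
$\E|g(Z_t)-g(Z_0)|^2\le2-2e^{-\lambda t}$.
\end{lemma}

\begin{proof}
Let $a_j$ be the squared norm of the component of $g$ in the eigenspace of $A$ with eigenvalue $\lambda_j$. Then $\sum a_j\le1$ and $\sum a_j\lambda_j\le\lambda$. By \eqref{eq:spectral} the expectation equals $2\sum a_j(1-e^{-\lambda_jt})$. Place the remaining mass $1-\sum a_j$ at $0$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:first}
Every walk on $\R^d$ satisfies $\E|Z_t-Z_0|\le\gamma_d\,\sigma\sqrt t$.
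\end{lemma}

\begin{proof}
For a unit vector $\theta$, put $U_\theta=\langle\theta,Z_t-Z_0\rangle$ and $\sigma_\theta^2=\sum_{x,y}w_{xy}\langle\theta,x-y\rangle^2$. Apply Lemma~\ref{lem:ball} to $g(x)=e^{i\xi\langle\theta,x\rangle}\in\mathbb C=\R^2$ with $2\lambda=\xi^2\sigma_\theta^2$. This gives
\[
\E[1-\cos(\xi U_\theta)]\le1-e^{-\xi^2\sigma_\theta^2t/2}=\E[1-\cos(\xi\sigma_\theta\sqrt t\,G_1)] .
\]
Since $|u|=\frac2\pi\int_0^\infty(1-\cos\xi u)\xi^{-2}\,d\xi$, it follows that $\E|U_\theta|\le\sigma_\theta\sqrt t\,\E|G_1|$. Now average over $\theta$ uniform on the sphere. The left side becomes $\E|\theta_1|\cdot\E|Z_t-Z_0|$. On the right, $\E\sigma_\theta\le\sigma/\sqrt d$ and $\E|G_1|=\E|G|\cdot\E|\theta_1|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
One map is extremal in both parts. By Schoenberg's theorem \cite{Sch}, there is a Hilbert-valued map $\psi$ on $\ell_2$ with $|\psi(x)-\psi(y)|^2=|x-y|$. Let $(b_x)$ be an orthonormal family and define
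\[
F(x)=\big(x,\ \sqrt{2\eps}\,\psi(x),\ \eps b_x/\sqrt2\big).
\]
Then $|F(x)-F(y)|=|x-y|+\eps$ whenever $x\ne y$.

(i) By \eqref{eq:type} and Lemma~\ref{lem:first}, every walk on $\R^d$ satisfies
\begin{equation}\label{eq:Rd}
\E|f(Z_\tau)-f(Z_0)|^2-K^2\sigma^2\le\eps^2+\sqrt\pi\gamma_d\eps\sigma-(K^2-1)\sigma^2 .
\end{equation}
Maximizing over $\sigma$ and applying Theorem~\ref{thm:dual} gives the upper bound.

For the lower bound, fix $s>0$. Consider the walk on $h\mathbb Z^d\cap[-T,T]^d$ with uniform $\mu$ that jumps to each lattice neighbor at rate $s^2/(2dh^2)$. It has $\sigma\le s$. As $T\to\infty$ and then $h\to0$, the increment $Z_\tau-Z_0$ converges in law to $s\sqrt{\tau/d}\,G$. The function $z\mapsto(|z|+\eps)^2\mathbf1\{z\ne0\}$ is nonnegative and lower semicontinuous. Hence Theorem~\ref{thm:dual} gives
\[
2\Delta_K(F|_{\R^d})^2\ge\E\big(s\sqrt{\tau/d}\,|G|+\eps\big)^2-K^2s^2 ,
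\]
which is the right side of \eqref{eq:Rd} at $\sigma=s$.

(ii) For the upper bound in \eqref{eq:ball}, apply Lemma~\ref{lem:ball} to $g(x)=x$ with $\lambda=\sigma^2/2$, and use $\E|f(Z_t)-f(Z_0)|^2\le(\eps+\sqrt{D(t)})^2$. For the lower bound, take $F$ on the cube $\{\pm k^{-1/2}\}^k$, and let the coordinates flip independently at rate $\lambda/2$. Then $\sigma^2=2\lambda$. By the law of large numbers, $|Z_t-Z_0|^2\to2-2e^{-\lambda t}$ in probability as $k\to\infty$, and this limit is positive for $t>0$. Bounded convergence now proves \eqref{eq:ball}.

The expression maximized in \eqref{eq:ball} equals
\[
\eps^2+2\eps\,\E\sqrt{2-2e^{-\lambda\tau}}-\frac{2\lambda^2}{1+\lambda}.
\]
Its middle term is at most $\eps\sqrt{2\pi\lambda}$, and their ratio tends to $1$ as $\lambda\to0$. So for small $\eps$ the expression can exceed $\eps^2$ only if $\lambda=O(\eps^{2/3})$. After substituting $\lambda=u\eps^{2/3}$ and dividing by $\eps^{4/3}$, it converges to $\sqrt{2\pi u}-2u^2$, uniformly for bounded $u$. This limit is maximized at $u^3=\pi/32$, with value $6(\pi/32)^{2/3}$.
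\end{proof}

\begin{rem}
Every $(1,\eps)$-Lipschitz map on a Euclidean set $\X$ has the form $\varphi\circ F$, with $\varphi$ a $1$-Lipschitz map on $F(\X)$. Lang and Schroeder \cite{LS} proved that $1$-Lipschitz maps from a subset of a Hilbert space to a complete CAT(0) space have $1$-Lipschitz extensions. Composing an extension of $\varphi$ with a rounding of $F$ shows that the upper bounds of Theorem~\ref{thm:exact} hold for all complete CAT(0) targets.
\end{rem}

\section{Riemannian manifolds}\label{sec:manifold}

Let $\M$ be a closed connected Riemannian manifold with geodesic distance $\rho$. Choose $\kappa\ge0$ so that all sectional curvatures are at least $-\kappa$. Choose also $B\ge1$ and a Hilbert-valued map $\phi$ with
\begin{equation}\label{eq:embed}
\rho(x,y)/B\le|\phi(x)-\phi(y)|\le\rho(x,y).
\end{equation}
Any smooth embedding of $\M$ in a Euclidean space, suitably rescaled, is such a map.

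\begin{theorem}\label{thm:manifold}
Let $\X\subseteq\M$ be any subset, let $L\ge1$, and let $0<\eps\le1$. Every $(L,\eps)$-Lipschitz $f:\X\to\HH$ with $\|f\|_\infty\le1$ satisfies
\[
\Delta_L(f)\le C(1+\kappa B^4)\,\eps^{2/3}.
\]
\end{theorem}

The exponent is optimal on every $\M$ of positive dimension, since a scaled copy of the example in Theorem~\ref{thm:euclid}(ii) fits on a minimizing geodesic.

The proof has two steps. Section~\ref{sec:slow} shows that curvature has only a fourth-order effect on a walk that is slow at every state. Section~\ref{sec:slowing} reduces the general case to such walks. Replacing $\rho$ by $L\rho$ preserves both $B$ and the curvature bound, so we again take $L=1$.

\subsection{Slow walks}\label{sec:slow}

Put $u_t(x)=\E[\rho(Z_t,Z_0)^2\mid Z_0=x]$. The next lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:moment}
If a walk on $\M$ has $v(x)\le s^2$ at every state, then $\E u_t(Z_0)^2\le CB^4t^2s^4$ for all $t>0$.
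\end{lemma}

\begin{lemma}\label{lem:slow}
Under the same hypothesis, $D(t)\le t\sigma^2+C\kappa B^4t^2s^4$ for all $t>0$.
\end{lemma}

\begin{proof}
Fix a state $y$. For each state $x$, let $\xi_x\in T_y\M$ be the initial velocity of a minimizing geodesic from $y$ to $x$, with $|\xi_x|=\rho(y,x)$. We use Toponogov's comparison in the form given by Zhang and Sra \cite{ZS}: a geodesic triangle with sides $a,b,c$ and angle $\alpha$ opposite $a$ satisfies
\[
a^2\le\frac{\sqrt\kappa\,c}{\tanh(\sqrt\kappa\,c)}\,b^2+c^2-2bc\cos\alpha .
\]
Since $z/\tanh z\le1+z^2/3$, this implies
\[
\rho(x,x')^2\le|\xi_x-\xi_{x'}|^2+\tfrac\kappa3|\xi_x|^2|\xi_{x'}|^2 .
\]
Given $Z_t=y$, the states $Z_0$ and $Z_{2t}$ are independent. By reversibility, each is distributed as the walk started at $y$ and run for time $t$. Independent copies $\xi,\xi'$ of a random vector satisfy $\E|\xi-\xi'|^2\le2\E|\xi|^2$, so
\[
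\E[\rho(Z_0,Z_{2t})^2\mid Z_t=y]\le2u_t(y)+\tfrac\kappa3u_t(y)^2 .
\]
Averaging over $y$ and using Lemma~\ref{lem:moment} gives
\[
\frac{D(2t)}{2t}\le\frac{D(t)}t+C\kappa B^4s^4t .
\]
Sum this inequality over the times $t/2,t/4,\dots$, and recall that $D(r)/r\to\sigma^2$ as $r\to0$.
\end{proof}

\subsection{Slowing down a general walk}\label{sec:slowing}

Adding mass to a state makes the walk leave it more slowly, and can only increase $\Phi$. We add just enough mass for Lemma~\ref{lem:slow} to apply.

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Put $s=\eps^{1/3}\le1$ and take any walk $(\mu,w)$ on $\X$. Define
\[
\mu'_x=\mu_x+s^{-2}\sum_yw_{xy}\rho(x,y)^2,\qquad\Lambda=\sum_x\mu'_x=1+\sigma^2/s^2 .
\]
The walk $Z'$ specified by $(\mu'/\Lambda,w/\Lambda)$ has $v'(x)\le s^2$ at every state, and $\sigma'^2=\sigma^2/\Lambda\le s^2$. By Lemma~\ref{lem:slow}, with $\beta=C\kappa B^4$,
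\[
\E\rho(Z'_\tau,Z'_0)^2\le\sigma'^2+\beta s^4\le(1+\beta)s^2 .
\]
Let $\theta=3(1+\beta)s^4$. Using \eqref{eq:almost} and $\eps=s^3$,
\[
\E|f(Z'_\tau)-f(Z'_0)|^2\le\sigma'^2+\beta s^4+2\eps s\sqrt{1+\beta}+\eps^2\le\sigma'^2+\theta .
\]
By \eqref{eq:phi} and the monotonicity and homogeneity of $\Phi$,
\[
\E|f(Z_\tau)-f(Z_0)|^2\le2\Phi(\mu',w)=\Lambda\,\E|f(Z'_\tau)-f(Z'_0)|^2\le(1+\theta/s^2)\sigma^2+\theta .
\]
The walk was arbitrary, so Theorem~\ref{thm:dual} gives $2\Delta_K(f)^2\le\theta$ for $K^2=1+\theta/s^2$. Finally, \eqref{eq:shrink} yields
\[
\Delta_1(f)\le\sqrt{\theta/2}+\frac{\theta}{2s^2}\le3(1+\beta)s^2 .\qedhere
\]
\end{proof}

\section{Doubling spaces}\label{sec:doubling}

In parts (ii) and (iii) below, $X$ is a uniformly distributed point of $\X$.

\begin{theorem}\label{thm:doubling}
There are universal constants $c,C>0$ such that the following hold for all $\eps>0$ and $m\ge1$.
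\begin{enumerate}
\item[(i)] For every metric space $\X$ and every $(1,\eps)$-Lipschitz $f:\X\to\R^m$,
\[
\Delta_K(f)\le2\eps\qquad\text{with }K=C\sqrt{\min\{m,\,1+\ddim(\X)\}} .
\]
\item[(ii)] There are a convex body $\X\subset\ell_1^{2m}$ and a $(1,\eps)$-Lipschitz map $f$ from $\X$ to the unit ball of $\R^m$ such that $\E|f(X)-g(X)|>1/4$ for every $c\sqrt m$-Lipschitz $g$.
\item[(iii)] There are a convex body $\X\subset\ell_1^3$ and a $(1,\eps)$-Lipschitz map $f$ from $\X$ to the unit disk such that every $K$-Lipschitz $g$ satisfies
\[
\E|f(X)-g(X)|\ge\frac12-\frac{\sqrt3}4K .
\]
At $K=1$ this exceeds $1/15$.
\end{enumerate}
\end{theorem}

The space in (ii) has doubling dimension $O(m)$, and unused output coordinates do not help the approximant. Hence the order of $K$ in (i) is optimal in both parameters. By the first step in the proof of Theorem~\ref{thm:dual}, the resulting lower bounds on $\Delta_K$ are approached on finite subsets.

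\subsection{The upper bound}

We use the following case of \cite[Theorem 1.7]{DLP}, in which we have inserted the smoothness constant $O(\sqrt p)$ of $\ell_p$. Let $2\le p<\infty$. Suppose that for each $r>0$ there is a $1$-Lipschitz map $\X\to\ell_p$ taking all pairs at distance at least $r$ to pairs at distance at least $r/T$. Then $M_2(\X)\le CT\sqrt p$. The bound stated in \cite{DLP} for doubling spaces uses $p=2$ and is linear in the dimension. A larger $p$ gives the square root that we need.

\begin{lemma}\label{lem:doubling}
$M_2(\X)\le C\sqrt{1+\ddim(\X)}$.
\end{lemma}

\begin{proof}
Let $d=\ddim(\X)<\infty$ and $p=2d+2$. Given $r$, let $\mathcal N\subseteq\X$ be a maximal set with pairwise distances greater than $r/4$, and define
\[
\varphi(x)=\big(\max\{0,\,r/2-\rho(x,z)\}\big)_{z\in\mathcal N}\in\ell_p(\mathcal N).
\]
A ball of radius $r/2$ is covered by $4^d$ balls of radius $r/8$, each containing at most one point of $\mathcal N$. So $\varphi(x)$ has at most $4^d$ nonzero coordinates, and the Lipschitz constant of $\varphi$ is at most $(2\cdot4^d)^{1/p}\le2$. If $\rho(x,y)\ge r$, choose $z\in\mathcal N$ within $r/4$ of $x$. The coordinate $z$ is at least $r/4$ at $x$ and vanishes at $y$. Thus $\varphi/2$ satisfies the hypothesis above with $T=8$.
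\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}(i)]
Let $M$ be the bound in Lemma~\ref{lem:doubling}. Corollary~\ref{cor:type} gives $\Delta_{2M}(f)\le\eps$, so it remains to prove the bound in terms of $m$.

Let $\Theta$ be a $\frac12$-net of the unit sphere of $\R^m$ with at most $5^m$ points. Then $|z|\le2\max_{\theta\in\Theta}\langle\theta,z\rangle$ for all $z$. By the scalar rounding of Section~\ref{sec:tech}, each $\langle\theta,f\rangle$ is within $\eps/2$ of a $1$-Lipschitz function $\varphi_\theta$. For $p=3m$, the map $\varphi=(\varphi_\theta):\X\to\ell_p(\Theta)$ is $2$-Lipschitz, and
\[
|f(x)-f(y)|\le2\|\varphi(x)-\varphi(y)\|_p+2\eps .
\]
Applying \eqref{eq:type} with $M_2(\ell_p)^2\le48m$ gives $\E|f(Z_\tau)-f(Z_0)|^2\le1536\,m\sigma^2+8\eps^2$ for every walk. By Theorem~\ref{thm:dual}, $\Delta_{40\sqrt m}(f)\le2\eps$.
\end{proof}

\subsection{The lower bounds}

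We thicken a subspace to a slab of width $\eps$. Condition \eqref{eq:almost} ignores the thin directions, but an exactly Lipschitz map must have bounded derivatives in all directions.

\begin{lemma}\label{lem:slab}
Let $V\subset\R^k$ be an $m$-dimensional subspace on which $\|u\|_1\ge\alpha|u|$, where $\alpha>0$. Equip
\[
\X=\{u+z:\ u\in V,\ |u|\le1/\alpha,\ z\in V^\perp,\ \|z\|_1\le\eps/2\}
\]
with the $\ell_1$ metric, and define $f:\X\to(V,|\cdot|)$ by $f(u+z)=\alpha u$. Then $f$ is $(1,\eps)$-Lipschitz and $\|f\|_\infty=1$. Moreover, every $K$-Lipschitz $g:\X\to V$ satisfies
\[
\E|f(X)-g(X)|\ge\frac m{m+2}\Big(1-\frac K\alpha\sqrt{\frac km}\Big).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\alpha|u-u'|\le\|u-u'\|_1\le\|(u+z)-(u'+z')\|_1+\eps$.

By Rademacher's theorem, $g$ is differentiable almost everywhere. Each of its $k$ coordinate partial derivatives has norm at most $K$, so its derivative has Hilbert--Schmidt norm at most $K\sqrt k$. Write $\operatorname{div}$ for the divergence in the variable $u\in V$. By Cauchy--Schwarz, $\operatorname{div}g\le K\sqrt{km}$, whereas $\operatorname{div}f=\alpha m$.

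The weight $\chi=1-\alpha^2|u|^2$ is nonnegative on $\X$ and vanishes where $|u|=1/\alpha$. It has mean $2/(m+2)$ and satisfies $|\nabla\chi|\le2\alpha$. Integrating by parts in $u$ for each fixed $z$ gives
\[
\frac2{m+2}\big(\alpha m-K\sqrt{km}\big)\le\E[\chi\operatorname{div}(f-g)]=-\E\langle\nabla\chi,f-g\rangle\le2\alpha\,\E|f-g| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}(ii) and (iii)]
By Kashin's theorem \cite{Kas}, $\R^{2m}$ has an $m$-dimensional subspace on which $\|u\|_1\ge c_0\sqrt m\,|u|$, with $c_0>0$ universal. For $K\le c_0\sqrt m/6$, Lemma~\ref{lem:slab} gives mean error at least $\frac13(1-\sqrt2/6)>\frac14$. This proves (ii).

For (iii), take $V=\{u\in\R^3:u_1+u_2+u_3=0\}$. The positive and negative parts of $u\in V$ each have $\ell_1$ norm $\|u\|_1/2$, so $|u|^2\le\|u\|_1^2/2$. Apply Lemma~\ref{lem:slab} with $k=3$, $m=2$ and $\alpha=\sqrt2$.
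\end{proof}

\begin{rem}
Give the point $X$ in (iii) the label $Y=f(X)$. Every $1$-Lipschitz hypothesis then has risk above $1/15$. Yet after each point is moved by at most $\eps/2$, to its projection on $V$, the labels are fitted exactly by a $1$-Lipschitz map on the moved points. With a single output, moving the points by $\eps/2$ changes the optimal risk by at most $\eps/2$ in any metric space, by McShane's extension theorem. So replacing the data by a nearby set of lower dimension, which is harmless in scalar regression, can change the optimum by a constant once there are two outputs.
\end{rem}

\appendix
\section{A moment bound for slow walks}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Fix $t$ and put $\ell=s\sqrt t$. For a scalar or Hilbert-valued function $h$ on ordered pairs of states, define
\[
J(h)=\sum_rh(Z_{r-},Z_r),\qquad\overline h(x)=\sum_yq_{xy}h(x,y),\qquad N(h)=J(h)-\int_0^t\overline h(Z_r)\,dr ,
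\]
where the first sum is over the jump times in $(0,t]$. The compensated sum $N(h)$ is the value at time $t$ of a martingale whose quadratic variation is $J(|h|^2)$. Hence $\E[|N(h)|^2\mid Z_0]\le t\max\overline{|h|^2}$, and so
\begin{equation}\label{eq:jump}
\E\big[|J(h)|^2\mid Z_0\big]^{1/2}\le\Big(t\max\overline{|h|^2}\Big)^{1/2}+t\max|\overline h| .
\end{equation}
With $\phi$ as in \eqref{eq:embed}, separate the short jumps from the long ones:
\[
a(x,y)=(\phi(y)-\phi(x))\mathbf1\{\rho(x,y)\le\ell\},\qquad
b(x,y)=(\phi(y)-\phi(x))\mathbf1\{\rho(x,y)>\ell\}.
\]
Then $\phi(Z_t)-\phi(Z_0)=J(a)+J(b)$.

For the long jumps, the hypothesis $v\le s^2$ gives $\overline{|b|^2}\le s^2$ and $|\overline b|\le s^2/\ell$. By \eqref{eq:jump},
\[
\E[|J(b)|^2\mid Z_0]\le4\ell^2 .
\]

For the short jumps, $\overline{|a|^2}\le s^2$ and $\overline{|a|^4}\le\ell^2s^2$. Applying \eqref{eq:jump} to $h=|a|^2$ gives $\E J(|a|^2)^2\le4\ell^4$. The Burkholder--Davis--Gundy inequality, which holds in Hilbert space with a universal constant \cite{KS}, then yields
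\[
\E|N(a)|^4\le C\,\E J(|a|^2)^2\le C\ell^4 .
\]
Let $\widehat N(a)$ be the same functional evaluated on the time-reversed path. It has the same law as $N(a)$. Since $a$ is antisymmetric, reversal changes the sign of $J(a)$, and it leaves the integral unchanged. Therefore $2J(a)=N(a)-\widehat N(a)$, and $\E|J(a)|^4\le C\ell^4$.

Finally, \eqref{eq:embed} gives
\[
u_t(Z_0)\le2B^2\big(\E[|J(a)|^2\mid Z_0]+4\ell^2\big).
\]
Squaring and using Jensen's inequality, we conclude that $\E u_t(Z_0)^2\le CB^4\ell^4=CB^4t^2s^4$.
\end{proof}

\end{document}
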